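# The worst-case rank of learning in linear RNNs trained at a fixed point

Claude

*Autonomous unpublished manuscript*

## Abstract

Training tends to change the connectivity of a recurrent neural network (RNN) by an approximately low-rank matrix. We ask whether a suitably chosen initial connectivity can prevent this. We use the model of Schuessler et al.: a linear RNN whose recurrent weights follow gradient flow to bring the fixed-point readout to a target. With one input and one output, the answer is no. For every network size, initial connectivity and schedule of targets for which the flow is defined, the first singular value of the change is at least the sum of all the others. The worst possible ratio of the $R$-th singular value to the first is $\exp(-\pi\sqrt R+O(\log R))$, and stable networks attain this rate. With two inputs and a curriculum adapted to the initialization, the answer is yes. All singular values can then be nearly equal, and even from large Gaussian initializations the stable rank can be made arbitrarily large.

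## 1 Introduction

The connectivity of a trained RNN can be split into an initial part and a learned part,
$$W=W_0+\Delta W .$$
Schuessler et al. [1] observed that $\Delta W$ is close to low rank even when $W_0$ has full rank. They explained this in a linear network with one input and one output, by expanding the learning dynamics to third order in time around a large Gaussian $W_0$. In their account, $W_0$ offers many directions, but these grow one after another, and the task is solved before the later ones matter.

This suggests that low rank could be defeated by giving the later directions a head start. One could take $W_0$ to be strongly non-normal, or to have many slow modes aligned with the input, and then prolong learning with a distant or moving target. Here we ask how high the rank can be driven in this way. The closest general result [2] bounds the rank in linear RNNs by twice the rank of $W_0$ plus the number of inputs and outputs. It gives no information when $W_0$ has full rank.

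We first show that, for one input and one output, no such attempt succeeds. The singular values of $\Delta W$ obey bounds with absolute constants, independent of the network size, the conditioning of $I-W_0$ and the duration of the gradient flow. We determine their worst-case decay, including the constant in the exponent.

We then show that a second input removes this protection. Suitably chosen sessions that alternate between two inputs each produce an approximately low-rank change, yet their sum can have a nearly flat spectrum.

## 2 Training linear RNNs on a fixed-point task

**Model and task.** The state of $N$ neurons obeys $\dot h=-h+Wh+m$ and is read out along $w$. The vectors $m$ and $w$ are fixed and nonzero. When $I-W$ is invertible, we write
$$B=(I-W)^{-1},\qquad x=Bm,\qquad y=B^Tw,\qquad z=w^TBm .$$
Thus $x$ is the fixed point, $z$ is its readout, and $\nabla_Wz=yx^T$. The network is *stable* if all eigenvalues of $W$ have real part below 1. Our upper bounds do not need stability, and all our examples are stable throughout training.

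**Training.** Gradient flow on the loss $(\hat z-z)^2/2$ is
$$\frac{dW}{d\tau}=[\hat z(\tau)-z]\;yx^T,\qquad W(0)=W_0 .\tag{1}$$
We allow any piecewise continuous target $\hat z(\tau)$. A *run* is a solution on a compact time interval on which $I-W$ is invertible. A *session* is training to convergence with a constant target. Bounds for runs extend to sessions by continuity.

**Notation.** The singular values (SVs) of $\Delta W$ are $s_1\ge s_2\ge\dots$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The stable rank is $\|\Delta W\|_F^2/\|\Delta W\|^2$. All proofs are in the supplementary information.

## 3 Analytical results for a single input

**Learning as motion on a sphere.** Let $u=y/|y|$ and $v=x/|x|$. The target only controls how fast, and in which direction, $W$ moves along a single curve. In terms of its arc length $t$, this curve is
$$W'=uv^T .\tag{2}$$
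Every run therefore has $\Delta W=\pm\int uv^T\,dt$, integrated over an interval of some length $\ell$. A high rank requires $u$ and $v$ to turn through many directions.

**Lemma 1.** *Along (2), the positive semidefinite matrices*
$$A_u=B^T(I-vv^T)B,\qquad A_v=B(I-uu^T)B^T$$
*are constant. With $q=|u'|^2+|v'|^2$ and $\varphi=1/|x|$,*
$$u''=(A_u-q)u,\qquad v''=(A_v-q)v,\qquad \varphi''=-q\varphi .\tag{3}$$

The first two equations describe particles on a sphere in quadratic potentials. The third limits how much they can turn. Turning bends $1/|x|$ towards zero, and when it reaches zero the fixed point ceases to exist. Quantitatively, every $f\in H_0^1$ on the interval satisfies
$$\int (f'^2-qf^2)\,dt=\int\varphi^2\,[(f/\varphi)']^2\,dt\ \ge 0 .\tag{4}$$
This constraint on $q$ is the same for all networks.

**Dominance of the first singular value.** A suitable test function in (4) gives our first result.

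**Theorem 1.** *For every $N$, $W_0$, $m$, $w$ and every run of (1),*
$$s_2+s_3+\dots+s_N\le s_1 .$$
*If the target is constant, the Frobenius length of the path of $W$ is at most $2s_1$.*

In particular, the stable rank never exceeds 2. For comparison, the ratio of path length to displacement has no universal bound even for gradient flow on convex quadratics [8].

**Higher singular values.** By (3), the coordinates of $u$ and $v$ in suitable bases all solve one Schrödinger equation, at different nonpositive energies. By (4), the Dirichlet spectrum of that equation is nonnegative. This separation forces rapid decay.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $R\ge1$.*

*(a) For every $N$, $W_0$, $m$, $w$ and every run of (1),*
$$\sum_{k>R}s_k\le C\sqrt R\;e^{-\pi\sqrt R}\,s_1 .$$

*(b) There are a network with $N\le CR$ neurons and a session, with $\|W\|<1$ throughout, after which*
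$$s_{R+1}\ge c\,R^{-7/2}\,e^{-\pi\sqrt R}\,s_1>0 .$$

The worst-case rank needed to approximate $\Delta W$ with relative error $\varepsilon$ is thus $(1+o(1))\,\pi^{-2}\log^2(1/\varepsilon)$. The networks in (b) have modes on many time scales. Half of these fade from the gradient at the start of learning, and the other half enter it towards the end.

## 4 Beyond a single input

We now give the network two input vectors $m_1,m_2$ and keep one readout $w$. A *curriculum* is a finite sequence of sessions, each using one of the two inputs and its own constant target.

If $W_0=0$, the rows and columns of $\Delta W$ stay in the span of $m_1,m_2,w$. Every curriculum then gives rank at most 3. Theorem 2 might suggest that an approximate version of this bound holds for all $W_0$. It fails for arbitrarily weak initial connectivity, and also for the Gaussian initialization of [1].

**Theorem 3.** *Let $\varepsilon>0$.*

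*(a) For every even $N$ there are $m_1,m_2,w$, an initial connectivity with $\|W_0\|<\varepsilon$, and a curriculum with $\|W\|<1$ throughout, after which all $N$ SVs of $\Delta W$ lie within $\varepsilon$ of $1/2$.*

*(b) Fix $0<g<1$. Draw the entries of $W_0$ from $\mathcal N(0,g^2/N)$ and those of $m_1,m_2,w$ from $\mathcal N(0,1/N)$, all independently. With probability tending to 1 as $N\to\infty$, there is a curriculum, depending on these draws, such that the network is stable and $\|\Delta W\|<\varepsilon$ throughout, while $\|\Delta W\|_F>1/\varepsilon$ at the end.*

By transposition, the same holds for one input and two outputs.

The mechanism is that sessions on different inputs do not commute. Their nested commutators produce ever higher powers of $B^TB$. Polynomials in this matrix can address the singular vectors of $I-W_0$ individually, however close the corresponding SVs are.

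## 5 Discussion

**Summary of results.** In the scalar fixed-point task, approximate low rank requires neither randomness nor large networks nor short training. It holds because the gradient cannot turn much without driving the fixed point to infinity. The most that an initial connectivity can achieve is to slow the decay of the SVs to $e^{-\pi\sqrt R}$, up to polynomial factors.

**Task dimension and rank.** Schuessler et al. [1] called for a notion of task dimension that accounts for the learned rank. For linear fixed-point tasks with arbitrary curricula, the number of inputs and outputs suffices only when both equal one. In all other cases, the training history matters as well.

**Relation to earlier work.** Learning in linear RNNs has also been analyzed for small initial weights [3,4], in the lazy regime [3], and with connectivity constrained to low rank [5]. Those studies treat richer temporal tasks. Our bounds concern a simpler task but cover all initializations. The constancy of $A_u$ and $A_v$ is a close relative of the conservation law of Dandapanthula and Ramdas [6] for linear equilibrium models with trained input weights.

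Several of our tools come from other fields. The equations for $u$ and $v$ are the classical Neumann system, whose link to Schrödinger operators is described by Moser [7]. The upper bound uses the displacement-structure method of Beckermann and Townsend [9], with the rational functions of Ganelius [10,11]. The lower bound adapts the Cauchy-matrix formulas of Kay and Moses [12]. Generating polynomials by commutators is an idea from ensemble control [14], and the flows we generate are of Bloch–Iserles type [15].

**Limitations.** We treat linear networks, gradient flow, and fixed input and output vectors. We bound SVs and not the loss after truncation, which defines the functional rank in [1]. Theorem 3 gives no upper bound on the number of sessions. We leave open whether an analogue of Theorem 2(a) holds for several inputs trained simultaneously towards constant targets.

## Broader Impact

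This is a mathematical study of an idealized model. It may help to judge when low-rank descriptions of learned connectivity are justified. We foresee no direct societal effects.

## References

[1] F. Schuessler, F. Mastrogiuseppe, A. Dubreuil, S. Ostojic, O. Barak. The interplay between randomness and structure during learning in RNNs. NeurIPS, 2020.

[2] A. Pellegrino, N. A. Cayco-Gajic, A. Chadwick. Low tensor rank learning of neural dynamics. NeurIPS, 2023.

[3] B. Bordelon, J. Cotler, C. Pehlevan, J. A. Zavatone-Veth. Dynamics of learning to integrate in linear recurrent neural networks. arXiv:2503.18754.

[4] J. J. Vastola, K. Rajan. A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785.

[5] Y. Ger, O. Barak. Learning reveals invisible structure in low-rank RNNs. arXiv:2605.04115.

[6] S. Dandapanthula, A. Ramdas. Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976.

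[7] J. Moser. *Integrable Hamiltonian Systems and Spectral Theory*. Lezioni Fermiane, Pisa, 1981.

[8] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR 22, 2021.

[9] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl. 38, 2017.

[10] T. Ganelius. Rational approximation in the complex plane and on the line. Ann. Acad. Sci. Fenn. Ser. A I Math. 2, 1976.

[11] A. P. Jang, S. Haber. Numerical indefinite integration of functions with singularities. Math. Comp. 70, 2001. Lemma 1; restated as Theorem 2.6 in K. Tanaka, T. Okayama, M. Sugihara, arXiv:1610.06844.

[12] I. Kay, H. E. Moses. Reflectionless transmission through dielectrics and scattering potentials. J. Appl. Phys. 27, 1956.

[13] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. Trans. Amer. Math. Soc. 180, 1973.

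[14] J.-S. Li, N. Khaneja. Control of inhomogeneous quantum ensembles. Phys. Rev. A 73, 2006.

[15] A. M. Bloch, V. Brînzănescu, A. Iserles, J. E. Marsden, T. S. Ratiu. A class of integrable flows on the space of symmetric matrices. Comm. Math. Phys. 290, 2009.

[16] Z. D. Bai, Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. Probab. Theory Related Fields 73, 1986.

[17] R. B. Dozier, J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices; and Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. J. Multivariate Anal. 98, 2007.

# Supplementary information

Symbols introduced in a section are local to that section.

## S1 Dynamics in arc length

The field $uv^T$ is smooth wherever $I-W$ is invertible, and the right side of (1) is a scalar multiple of it. By uniqueness of solutions, a run is the curve (2) evaluated at
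$$t(\tau)=\int_0^\tau(\hat z-z)|x||y|\,d\tau .$$
For a constant target, the error satisfies $\frac{d}{d\tau}(\hat z-z)=-|x|^2|y|^2(\hat z-z)$ and keeps its sign. The path length is then $\ell=|t(\tau)|$.

Conversely, $z'=|x||y|>0$ along (2). Hence **every compact arc of (2), in either direction, is a session**: take as target the value of $z$ at its end.

**Proof of Lemma 1.** We have $B'=Buv^TB$, so $x'=|x|Bu$ and $y'=|y|B^Tv$. With $\kappa=v^TBu$, this gives
$$\varphi'=-\kappa\varphi,\qquad v'=Bu-\kappa v,\qquad u'=B^Tv-\kappa u=(I-uu^T)B^Tv .$$
Since $v'\perp v$ and $u'\perp u$,
$$\kappa'=v'^TBu+v^TBu'+\kappa^2=q+\kappa^2 .$$
Therefore $\varphi''=(\kappa^2-\kappa')\varphi=-q\varphi$, and
$$v''=\kappa Bu+A_vv-\kappa'v-\kappa(Bu-\kappa v)=(A_v-q)v .$$
Next, $(Bu)'=\kappa Bu+Bu'=BB^Tv$. It follows that $BB^T$ and $(Bu)(Bu)^T$ have the same derivative, $Bu\,v^TBB^T+BB^Tv\,(Bu)^T$. Their difference $A_v$ is constant. The statements for $u$ follow by transposition. ∎

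Identity (4) follows from $\varphi''=-q\varphi$ and one integration by parts.

Below we assume $\ell>0$ and rescale the interval affinely. This multiplies $q$, $A_u$ and $A_v$ by the same positive constant, so (3) and (4) keep their form.

## S2 The first singular value

**Proof of Theorem 1.** The triangle inequality for the nuclear norm gives $\sum_ks_k\le\ell$. Both claims thus follow from $\ell\le2s_1$.

Rescale the interval to $[-1,1]$. Let $a(t)$ be the angle between $u(t)$ and $u(0)$, and $b(t)$ the angle between $v(t)$ and $v(0)$. Then
$$\frac{s_1}{\ell}\ge\frac{|u(0)^T\Delta W\,v(0)|}{\ell}\ge\frac12\int_{-1}^1\cos a\,\cos b\;dt .\tag{S1}$$

Put $p(t)=1-\sqrt{1-t}$ on $[0,1]$. By Cauchy–Schwarz,
$$a(t)^2\le\Big(\int_0^t|u'|\Big)^2\le p(t)\int_0^t\frac{|u'|^2}{p'},$$
and similarly for $b$. Integrating over $t$ gives $\int_0^1(a^2+b^2)\le\int_0^1qf^2$, where
$$f(t)^2=\frac1{p'(t)}\int_t^1p=2(1-t)^{3/2}-\tfrac43(1-t)^2 .$$
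The same argument applies on $[-1,0]$, and the even extension of $f$ lies in $H_0^1(-1,1)$. By (4) and the substitution $\theta=2-\frac43\sqrt{1-t}$,
$$\frac12\int_{-1}^1(a^2+b^2)\le\int_0^1f'^2=\frac38\int_{2/3}^2\frac{(2\theta-1)^2}{\theta}\,d\theta=\frac23+\frac38\log3<1.08<\frac{\pi^2}9 .$$

Let $\beta=3\sqrt3/(4\pi)$. The function $\cos\rho+\beta\rho^2$ has derivative $\rho\,(2\beta-\sin\rho/\rho)$, so its global minima are at $\rho=\pm\pi/3$. Averaging the resulting inequality over $\rho=a+b$ and $\rho=a-b$ gives
$$\cos a\,\cos b\ge\tfrac12+\beta\,(\pi^2/9-a^2-b^2).$$
Inserting this into (S1) yields $s_1\ge\ell/2$. ∎

## S3 Decay of the singular values

We prove Theorem 2(a). Rescale the interval to $[0,1]$. Let $\gamma_1,\dots,\gamma_{2N}$ be the coordinates of $u$ and $v$ in orthonormal eigenbases of $A_u$ and $A_v$, with eigenvalues $\lambda_j\ge0$. With $\mathcal L=-d^2/dt^2-q$, Lemma 1 gives
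$$(\mathcal L+\lambda_j)\gamma_j=0,\qquad \sum_j\gamma_j^2=2 .$$
Let $\mu_1<\mu_2<\dots$ be the Dirichlet eigenvalues of $\mathcal L$, with orthonormal eigenfunctions $e_i$, and put $F_{ij}=\int e_i\gamma_j$. In these bases, $\pm\Delta W/\ell$ is a block of $F^TF=\int\gamma\gamma^T$. Hence any array $\tilde F$ of rank at most $R$ satisfies
$$\frac1\ell\sum_{k>R}s_k\le\sum_{k>R}s_k(F)^2\le\|F-\tilde F\|_F^2 .\tag{S2}$$

### S3.1 Spectral gap

By (4), $\mu_1\ge0$. We claim that $\mu_2\ge2$.

Let $f=\varphi h\in H_0^1$ satisfy $\int\varphi^2h=0$. The function $\varphi$ is positive and concave, so between two points it is at least the smaller of its two values. Together with Cauchy–Schwarz and $\iint|t-s|=1/3$, this gives
$$2\int\varphi^2\int\varphi^2h^2=\iint\varphi(s)^2\varphi(t)^2\,[h(t)-h(s)]^2\le\frac{\max\varphi^2}{3}\int\varphi^2h'^2 .$$
Concavity also gives $\int\varphi^2\ge\max\varphi^2/3$. By (4), the quadratic form of $\mathcal L$ is thus at least $2\int f^2$ on a subspace of codimension one. The min–max principle proves the claim.

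### S3.2 High energies

We claim that, for all $E>0$,
$$\sum_{\mu_i+\lambda_j>E}F_{ij}^2\le 11\,E^{-1/2}.\tag{S3}$$
For $E<4$ this follows from $\|F\|_F^2=2$. Otherwise, put $\delta=E^{-1/2}$ and $\chi(t)=\min\{1,t/\delta,(1-t)/\delta\}$.

Multiply the equation for $\gamma_j$ by $\chi^2\gamma_j$, integrate by parts, and sum over $j$:
$$\sum_{i,j}(\mu_i+\lambda_j)\langle e_i,\chi\gamma_j\rangle^2=\sum_j\int\chi'^2\gamma_j^2=\frac4\delta .$$
All terms on the left are nonnegative. Moreover, $\sum_j\int(1-\chi)^2\gamma_j^2=4\delta/3$. Splitting $\gamma_j=\chi\gamma_j+(1-\chi)\gamma_j$ bounds the left side of (S3) by $8/(\delta E)+8\delta/3\le11\delta$.

### S3.3 Rational approximation

Green's identity gives
$$(\mu_i+\lambda_j)F_{ij}=e_i'(0)\gamma_j(0)-e_i'(1)\gamma_j(1),\tag{S4}$$
and the right side has rank at most 2. For $i\ge2$, put $\alpha_i=\mu_i-1$ and $\beta_j=\lambda_j+1$. Both are at least 1, and their sum is $\mu_i+\lambda_j$.

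We use the following theorem of Ganelius [10,11]. For $0<\rho<1$ there is a constant $C_\rho$ such that, for every $n$, some $a_1,\dots,a_n\in(0,1]$ satisfy
$$\max_{0\le s\le1}\;s^\rho\prod_{l=1}^n\Big|\frac{s-a_l}{s+a_l}\Big|\le C_\rho\,e^{-\pi\sqrt{n\rho}} .$$
Take $\rho=1/8$ and $r(\alpha)=\prod_l(a_l\alpha-1)/(a_l\alpha+1)$. For $\alpha\ge1$ we have $|r(\alpha)|\le1$, and setting $s=1/\alpha$ gives $|r(\alpha)|\le C_{1/8}\,\alpha^{1/8}e^{-\pi\sqrt{n/8}}$. Therefore
$$r(\alpha_i)^2r(\beta_j)^2\le\min\{1,\ \epsilon\sqrt{\mu_i+\lambda_j}\},\qquad\epsilon=C_{1/8}^4\,e^{-\pi\sqrt{2n}} .$$

Since $r(\alpha)r(-\alpha)=1$, the numerator of $1-r(\alpha)r(\beta)$ is divisible by $\alpha+\beta$. The quotient has degree at most $n-1$ in each variable. Thus the kernel $[1-r(\alpha)r(\beta)]/(\alpha+\beta)$ has rank at most $n$.

Define $\tilde F_{1j}=F_{1j}$, and $\tilde F_{ij}=F_{ij}[1-r(\alpha_i)r(\beta_j)]$ for $i\ge2$. By (S4), $\tilde F$ has rank at most $2n+1$. For $\epsilon\le1$, the bound (S3) gives
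$$\|F-\tilde F\|_F^2\le\int_0^1\sum_{\epsilon\sqrt{\mu_i+\lambda_j}>\theta}F_{ij}^2\;d\theta\le\int_0^1\min\Big\{2,\frac{11\epsilon}\theta\Big\}\,d\theta\le2\epsilon+11\epsilon\log\frac1\epsilon .$$
Take $n=\lfloor(R-1)/2\rfloor$ and use (S2) with $\ell\le2s_1$. This proves the claim for large $R$. Theorem 1 covers the remaining $R$ after enlarging $C$. ∎

## S4 Networks that attain the rate

We prove Theorem 2(b). Let $n$ be large. In this section $t\in[0,n]$, and $c$ denotes positive absolute constants.

### S4.1 Time scales

For $1\le j\le n$, put $r_j=\pi\sqrt{2j}$ and $\omega_j=e^{r_n-r_j}\ge1$. Let $K$ be the diagonal $2n\times2n$ matrix with entries
$$k_j=-\omega_j,\qquad k_{n+j}=e^{1/\sqrt n}\,\omega_j .$$
Consecutive $r_j$ differ by more than $2/\sqrt n$, so the numbers $\log|k_i|$ are $1/\sqrt n$-separated. Hence $\max(|k_i|,|k_j|)\le2\sqrt n\,|k_i+k_j|$ for all $i,j$.

With $\delta^2=n^{-3/2}/16$, define
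$$\psi_j=\delta e^{k_jt},\qquad\psi_{n+j}=\delta e^{k_{n+j}(t-n)},\qquad G_{ij}=\frac{\psi_i\psi_j}{k_i+k_j}.$$
Then $\psi'=K\psi$ and $G'=KG+GK=\psi\psi^T$. The entries of $KG$ and of $Y=|K|^{1/2}G|K|^{1/2}$ are at most $2\sqrt n\,\delta^2$ in absolute value. Both matrices therefore have norm at most $1/4$.

### S4.2 An exact learning trajectory

The symmetric matrix $Q=(K+KGK)^{-1}$ exists and satisfies
$$Q'=-QK\psi\,(QK\psi)^T,\qquad QK^{-1}+K^{-1}Q=2Q^2+Q\psi\psi^TQ .\tag{S5}$$
Put $\sigma=\psi^TQK\psi$. In dimension $N=2n+1$, define
$$\xi=\begin{pmatrix}1-\sigma\\ \sqrt2\,QK\psi\end{pmatrix},\qquad H=\begin{pmatrix}a&-\sqrt2\,(Q\psi)^T\\-\sqrt2\,Q\psi&2Q-K^{-1}\end{pmatrix},\qquad a'=-(1-\sigma)^2 .$$
Three properties follow from (S5).

1. The first identity gives $(Q\psi)'=(1-\sigma)QK\psi$. Hence $H'=-\xi\xi^T$.
2. Applying the second identity to $K\psi$ gives $(2Q-K^{-1})QK\psi=(1-\sigma)Q\psi$. Hence $H\xi$ is a multiple of the first basis vector $e$.
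3. Evaluating the second identity as a quadratic form at $K\psi$ gives $2\sigma=2|QK\psi|^2+\sigma^2$. Hence $|\xi|=1$.

Let $\Sigma=\operatorname{sign}K$ and $J=\operatorname{diag}(1,\Sigma)$. The lower right block of $JH$ is
$$|K|^{-1/2}\,\big[\,2(I+\Sigma Y)^{-1}-I\,\big]\,|K|^{-1/2}.$$
The bracket is within $2/3$ of $I$ in norm, so this block has positive definite symmetric part. For large $a(0)$, the same is true of $JH(t)$ on all of $[0,n]$. For small $\theta>0$, the matrices
$$W(t)=I-\theta JH(t)$$
then satisfy $\|W(t)\|<1$.

Take $m=w=e$. The fixed point $x=\theta^{-1}H^{-1}e$ is parallel to $\xi$, and $y=Jx$. Hence $W'=\theta J\xi\xi^T=\theta\,uv^T$. By Section S1 this curve is a session, and $s_1\le\theta n$.

The lower right block of $J\Delta W/\theta=H(0)-H(n)$ is
$$2[Q(0)-Q(n)]=2\,[I+G(0)K]^{-1}\,P\,[I+KG(n)]^{-1},\qquad P=\int_0^n\psi\psi^T dt .$$
The two inverses have all SVs at least $4/5$. Therefore
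$$s_{2n}/s_1\ge\lambda_{\min}(P)/n .\tag{S6}$$

### S4.3 The smallest eigenvalue

Let $D_{ij}=1/(\omega_i+\omega_j)$. The entries of $P/\delta^2$ differ from those of $\operatorname{diag}(D,e^{-1/\sqrt n}D)$ by at most $ne^{-n}$. Cauchy's determinant formula gives
$$(D^{-1})_{jj}=2\omega_j\exp\Big(2\sum_{i\ne j}h(r_i-r_j)\Big),\qquad h(r)=\log\coth\frac{|r|}2 .$$
The function $s\mapsto h(\pi\sqrt{2s}-r_j)$ increases for $s<j$ and decreases for $s>j$. Comparing the sum with an integral, and using $\int_{\mathbb R}h=\pi^2/2$, we obtain
$$\sum_{i\ne j}h(r_i-r_j)\le\int_0^\infty h(r-r_j)\,\frac{r\,dr}{\pi^2}\le\frac1{\pi^2}\int_{\mathbb R}h(r)\,(r_j+|r|)\,dr=\frac{r_j}2+O(1).$$
Thus $(D^{-1})_{jj}=O(e^{r_n})$. Since $D$ is positive definite,
$$\lambda_{\min}(D)\ge1/\operatorname{Tr}D^{-1}\ge c\,n^{-1}e^{-\pi\sqrt{2n}} .$$
The perturbation has norm at most $2n^2e^{-n}$, which is negligible for $n\ge n_0$. By (S6),
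$$s_{2n}/s_1\ge c\,n^{-7/2}e^{-\pi\sqrt{2n}} .$$
Taking $n=\max\{n_0,\lceil(R+1)/2\rceil\}$ completes the proof. ∎

## S5 Curricula with two inputs

Write $M=I-W$ and $\Omega=m_1m_2^T-m_2m_1^T$.

### S5.1 Reachable rotations

**Lemma 2.** *Let $m_1,m_2$ be linearly independent and $w\neq0$. Suppose that, in some orthonormal basis, $M_0M_0^T=\operatorname{diag}(\lambda_j)$ with distinct $\lambda_j>0$. For a real function $f$, let the orthogonal matrix $O(t)$ solve*
$$O'=O\Gamma,\quad O(0)=I,\qquad\Gamma_{jk}=\Lambda_{jk}\,(O^T\Omega O)_{jk},\qquad\Lambda_{jk}=\frac{f(\lambda_j)-f(\lambda_k)}{\lambda_j-\lambda_k},\tag{S7}$$
*with $\Gamma_{jj}=0$. If the curve $I-O(t)M_0$, $0\le t\le t_1$, lies in an open set $\mathcal U$, then some curriculum reaches its endpoint from $W_0$ without leaving $\mathcal U$.*

**Proof.** Shrink $\mathcal U$ so that $M$ has distinct nonzero SVs on it. It still contains the curve.

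Consider the two gradient fields $y\,(Bm_1)^T$ and $y\,(Bm_2)^T$ on $\mathcal U$. By the orbit theorem [13], the points reachable from a given point by finitely many forward or backward arcs of these fields form an immersed submanifold, its orbit. Call a smooth vector field *admissible* if it is tangent to all orbits. The two gradients are admissible. Lie brackets of admissible fields are admissible, and an integral curve of an admissible field stays in one orbit. Each gradient arc is a session, so it suffices to show that our curve follows an admissible field.

Put
$$H=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad U=\begin{pmatrix}m_1&m_2&0\\0&0&w\end{pmatrix},\qquad G_i=U^TH^{-i}U .$$
A variation $X$ of $M$ is determined by the variation it induces in $H^2=\operatorname{diag}(MM^T,M^TM)$. Indeed, suppose the latter vanishes. In singular bases of $M$, with SVs $\sigma_j$, we then have $\sigma_jX_{jk}+\sigma_kX_{kj}=\sigma_kX_{jk}+\sigma_jX_{kj}=0$, which forces $X=0$.

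Call a matrix even if it is block diagonal and odd if it is block off-diagonal, using the splittings $N+N$ and $2+1$. Then $G_i$ is symmetric and has the parity of $i$. Let $\mathcal E_n$ be the space of $3\times3$ matrices $E$ with the parity of $n$ and with $E^T=(-1)^{n+1}E$. For $E\in\mathcal E_n$, the matrix
$$V_n(E)=\sum_{i=1}^n(-1)^{i-1}H^{-i}\,UEU^T\,H^{-(n+1-i)}$$
is symmetric and odd, so it is a variation of $H$ and defines a vector field on $\mathcal U$. The fields $V_1(E)$ are the linear combinations of the two gradients.

The sum $HV_n+V_nH$ telescopes. The derivative of $H^2$ along $V_n(E)$ is therefore
$$UEU^TH^{-n}+(UEU^TH^{-n})^T .\tag{S8}$$
Differentiate (S8) once more, using $\partial_VH^{-n}=-\sum_{i=1}^nH^{-i}VH^{-(n+1-i)}$. Comparing the effects on $H^2$ gives, for $E\in\mathcal E_1$ and $F\in\mathcal E_n$,
$$[V_1(E),V_n(F)]=\sum_{i=1}^nV_{n+2-i}\big((-1)^{i-1}EG_{i+1}F-FG_{i+1}E\big).$$
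Each argument has the parity and symmetry required for $\mathcal E_{n+2-i}$. The term with $i=1$ is $V_{n+1}(EG_2F-FG_2E)$, and all other terms have index at most $n$.

We claim that the matrices $EG_2F-FG_2E$ span $\mathcal E_{n+1}$. The matrix $G_2$ is even and positive definite, so $E\mapsto G_2^{1/2}EG_2^{1/2}$ is a bijection of each $\mathcal E_n$. This reduces the claim to $G_2=I$. The odd spaces are spanned by $E_a=e_ae_3^T+e_3e_a^T$ for $a=1,2$, and the even spaces by $E_0=e_1e_2^T-e_2e_1^T$. The claim now follows from
$$[E_1,E_2]=E_0,\qquad[E_1,E_0]=E_2,\qquad[E_2,E_0]=-E_1 .$$
Tangency is a pointwise linear condition, so by induction all fields $V_n(E)$ are admissible.

Choose $p(\lambda)=\sum_{l=1}^Nc_l\lambda^{-l}$ equal to $f$ at every $\lambda_j$. By (S8), the admissible field $\sum_lc_lV_{2l}(E_0)$ satisfies
$$(MM^T)'=[\Omega,\,p(MM^T)],\qquad(M^TM)'=0 .$$
By (S7), the curve $M=O(t)M_0$ satisfies the same equations. It is therefore an integral curve of this field. ∎

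At the endpoint of the curve, $\Delta W=[I-O(t_1)]M_0$.

### S5.2 A flat spectrum

**Proof of Theorem 3(a).** Take $m_1=(1,0,1,0,\dots)$, $m_2=(0,1,0,1,\dots)$ and any $w\ne0$. Let $M_0=\operatorname{diag}(\sqrt{\lambda_j})$, where the $\lambda_{2a-1}$ are distinct and close to 1, and $\lambda_{2a}=\lambda_{2a-1}+\delta$. Put $f(\lambda_{2a-1})=0$ and $f(\lambda_{2a})=\delta$.

As $\delta\to0$, the coefficient $\Lambda_{jk}$ equals 1 within each pair and tends to 0 between pairs. The limiting equation (S7) is solved by
$$O=e^{tJ},\qquad J=\bigoplus\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Indeed, $J$ is the block diagonal part of $\Omega$ and commutes with $e^{tJ}$. By continuous dependence, the solutions converge to $e^{tJ}$ uniformly on bounded intervals.

All SVs of $I-e^{tJ}$ equal $2\sin(t/2)$. Take $t_1=2\arcsin(1/4)$, then $M_0$ close enough to $I$, and then $\delta$ small enough. Lemma 2 with $\mathcal U=\{\|W\|<1\}$ gives the claim. ∎

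### S5.3 Gaussian initial connectivity

**Proof of Theorem 3(b).** Constants $c,C$ now depend only on $g$, and limits in $N$ are in probability. We use two results on random matrices.

First, $\limsup_N\|W_0^k\|\le(k+1)g^k$ almost surely for every $k$ [16]. Since $g<1$, the Neumann series gives $\|(\lambda-W_0)^{-1}\|\le C$ for all complex $|\lambda|\ge1$, with probability tending to 1. The SVs of $M_0$ then lie in $[1/C,3]$, and they are almost surely distinct. We may assume $\varepsilon<1/C$, so that $\|\Delta W\|<\varepsilon$ implies stability.

Second, the empirical distribution of the eigenvalues $\lambda_j$ of $M_0M_0^T$ converges to a deterministic law $\nu$ with a continuous density away from zero [17]. By the first result, this density has compact support away from zero, and so it is bounded. Write $\hat\nu(s)=\int e^{is\lambda}d\nu$.

Take $f(\lambda)=\sin\omega\lambda$, with $\omega$ large but fixed as $N\to\infty$. Its divided difference is
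$$\Lambda(\lambda,\lambda')=\operatorname{Re}\int_0^\omega e^{is\lambda}e^{i(\omega-s)\lambda'}ds .\tag{S9}$$
Put
$$\Psi(\lambda)=\int\Lambda(\lambda,\lambda')\,d\nu(\lambda'),\qquad Z^2=\iint\Lambda^2\,d\nu\,d\nu,\qquad b=1+\int_0^\omega|\hat\nu| .$$
Then $|\Psi|\le b$. Since $\hat\nu\in L^2$, we have $b=o(\sqrt\omega)$ as $\omega\to\infty$.

We also have $Z^2\ge c\,\omega$. To see this, take an interval on which the density is bounded below. It contains at least $c\,\omega$ disjoint intervals of length $2\pi/(3\omega)$ on which $\cos\omega\lambda\ge1/2$. When both arguments lie in one of them, $\Lambda\ge\omega/2$.

**Solution for large networks.** Let $\zeta=O^T(m_1+im_2)$ in the eigenbasis of $M_0M_0^T$. Then $\Gamma_{jk}=\Lambda_{jk}\operatorname{Im}(\bar\zeta_j\zeta_k)$, and $\zeta'=-\Gamma\zeta$ reads
$$\zeta_j'=\frac1{2i}\Big[\zeta_j\sum_k\Lambda_{jk}|\zeta_k|^2-\bar\zeta_j\sum_k\Lambda_{jk}\zeta_k^2\Big].$$
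Given $W_0$, the $\zeta_k(0)$ are independent complex Gaussians. The law of large numbers gives
$$\sum_k|\zeta_k(0)|^2h(\lambda_k)\to2\int h\,d\nu,\qquad\sum_k\zeta_k(0)^2h(\lambda_k)\to0,\tag{S10}$$
uniformly over compact families of continuous functions $h$.

Hence $\tilde\zeta_j(t)=e^{-it\Psi(\lambda_j)}\zeta_j(0)$ solves the equation up to an error of Euclidean norm $o(1)$, uniformly for $t\le1$. Both $\zeta$ and $\tilde\zeta$ have constant norm $\sqrt2+o(1)$. Since $|\Lambda|\le\omega$,
$$\|\Gamma(\zeta)-\Gamma(\tilde\zeta)\|_F\le\omega\,(|\zeta|+|\tilde\zeta|)\,|\zeta-\tilde\zeta| .$$
Grönwall's inequality therefore gives $|\zeta-\tilde\zeta|\to0$ and $\|\Gamma(\zeta)-\Gamma(\tilde\zeta)\|_F\to0$, uniformly for $t\le1$.

**Operator norm.** The matrix $\Gamma(\tilde\zeta)$ is the imaginary part of $(\bar{\tilde\zeta}_j\Lambda_{jk}\tilde\zeta_k)$. By (S9), its norm is at most $\|T\|^2$, where $T:L^2(0,\omega)\to\mathbb C^N$ is given by
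$$(Th)_j=|\zeta_j(0)|\int_0^\omega h(s)\,e^{is\lambda_j}ds .$$
By (S10), the kernel of $T^*T$ converges uniformly to $2\hat\nu(s'-s)$. By Plancherel's theorem, the limiting operator has norm at most $4\pi$ times the maximum of the density. With probability tending to 1, we thus have
$$\|O(t)-I\|\le Ct\qquad(t\le1),$$
with $C$ independent of $\omega$.

**Frobenius norm.** By (S10),
$$\|\Gamma(0)\|_F\to\sqrt2\,Z,\qquad\sum_{j,k}\Lambda_{jk}^2|\zeta_j(0)|^2|\zeta_k(0)|^2\to4Z^2 .$$
The phases of $\tilde\zeta$ move at speed at most $b$, so $\|\Gamma(t)-\Gamma(0)\|_F\le4btZ+o(1)$. Now integrate
$$O'=\Gamma(0)+O\,[\Gamma(t)-\Gamma(0)]+(O-I)\,\Gamma(0).$$
This gives
$$\|O(t)-I\|_F\ge tZ\,(\sqrt2-Cbt)-o(1).$$

Choose $t_1=(b\sqrt\omega)^{-1/2}$. As $\omega\to\infty$, we have $t_1\le bt_1\to0$ and $t_1Z\to\infty$. Fix $\omega$ large enough and let $N\to\infty$. With probability tending to 1, the matrix $[I-O(t)]M_0$ has operator norm below $\varepsilon$ for all $t\le t_1$, and Frobenius norm above $1/\varepsilon$ at $t_1$. Lemma 2 with $\mathcal U=\{\|W-W_0\|<\varepsilon\}$ completes the proof. ∎
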